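# Hybrid Combinatorial Bandits with an Unknown Number of Shifted Arms: Adaptation Is Statistically Free but Costs $K^{1/8}$ with Polynomially Many Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid algorithms for combinatorial multi-armed bandits with probabilistically triggered arms (CMAB-T) combine offline data with online play. Their guarantees require a correct bias bound for each of the $m$ base arms. We ask what happens when the bounds fail on $s$ unidentified arms. Let $K$ bound the number of arms that an action can trigger. With ample offline data, the minimax regret is $\tilde\Theta(\sqrt{msT})$ for $1\le s\le K$, and the usual optimization oracle attains it efficiently when $s$ is known. For independent outcomes, we give one algorithm that attains this rate for every $s$ without knowing $s$. It may make exponentially many oracle calls, and polynomially many do not suffice: every learner that makes $Q$ calls misses the minimax rate by a factor $\Omega(K^{1/8}/\log^{1/4}(2KQ))$ at some $s$. An algorithm with $O(m\log T)$ calls matches this factor up to logarithms.

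## 1 Introduction

CMAB-T models sequential decisions such as ranking, routing and influence maximization, where an action reveals the outcomes of a random set of base arms (Chen et al., 2016; Wang and Chen, 2017). The action set is usually too large to list, so algorithms reach it through an optimization oracle. Online, this costs nothing in the worst case: CUCB attains the minimax regret $\tilde\Theta(\sqrt{mKT})$ with one call per round.

Zhou, Zhang, Chen and Kong (2025) introduced the *hybrid setting*. The learner also receives offline samples of each arm $i$ and a bound $V_i$ on their bias. Their hybrid CUCB algorithm improves on online learning when the samples are plentiful and the bounds are small.

All $m$ bounds must be correct, which is a strong requirement when the arms are the edges of a large network. One wrong bound can keep the index of a good arm low and cause linear regret. Discarding the data restores the online rate, but seems wasteful when only a few arms have changed.

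The difficulty is that the number of changes is also unknown, so the learner must look for them while keeping its regret small. It cannot inspect arms one at a time, because arms come bundled in actions. A few shifts are easy to detect inside a small bundle and hard to detect inside a large one, and the oracle decides which bundles the learner finds.

We study two questions.

*(1) What is the optimal regret when $s$ bias bounds are wrong, and can it be attained without knowing $s$?*

*(2) Is the standard oracle enough to attain it efficiently?*

Our contributions are as follows.

**Problem Formulation.** We let the bias bounds fail, by any amount, on $s$ arms. We measure adaptation by the largest ratio, over $s$, between a learner's regret and the minimax regret for that $s$.

**Algorithm Design.** *Audited CUCB* replays its actions for random, heavy-tailed lengths of time. It uses the replays to measure the total error of the offline estimates and to set its exploration bonus.

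**Theoretical Analysis.** With ample offline data and independent outcomes, we determine the best ratio up to logarithms in three cases.

| Number of shifted arms | Oracle calls | Best ratio to $\sqrt{msT}$ |
|---|---|---|
| known | polynomial | $\tilde\Theta(1)$ |
| unknown | unlimited | $\tilde\Theta(1)$ |
| unknown | polynomial | $\tilde\Theta(K^{1/8})$ |

The upper bounds allow nonlinear rewards, probabilistic triggering, approximation oracles and arbitrary offline sample sizes. The lower bounds hold already for linear semi-bandits with an exact oracle.

## 2 Related Work

**Online Bandits.** Kveton et al. (2015) proved near-tight bounds for linear semi-bandits. Wang and Chen (2017) extended the upper bounds to CMAB-T under the smoothness condition used below. Cuvelier et al. (2021) obtain better gap-dependent bounds in polynomial time by solving budgeted optimization problems. Our results exhibit a setting where unconstrained optimization is provably insufficient.

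**Hybrid Bandits.** The closest works are Zhou et al. (2025) and Cheung and Lyu (2024), whose extended version also treats combinatorial actions. Both assume that every bias bound is valid, as do Prevost et al. (2025) and Li et al. (2026) for classical bandits. Modelling the difference between two environments as sparse is familiar in transfer learning (Bastani, 2021).

**Hints and Adaptation.** Lattimore (2015) showed that a hint cannot be used for free in classical bandits. Cutkosky et al. (2022) showed that it can in linear bandits on the unit ball, because estimating a norm is cheaper than estimating a vector. Our audits rest on the same principle. Sparse linear bandits have a rate analogous to $\sqrt{msT}$ when the sparsity is known (Abbasi-Yadkori et al., 2012). In linear and contextual bandits, however, adapting to an unknown model size is statistically impossible in general (Marinov and Zimmert, 2021; Zhu and Nowak, 2022). Here it is possible, and the obstacle is oracle access.

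**Techniques.** The random replay lengths adapt precision sampling (Andoni et al., 2011). The quadratic test, the $\chi^2$ mixture bound and the threshold at sparsity $\sqrt K$ come from signal detection (Baraud, 2002; Ingster and Suslina, 2003). Hiding a random set from an oracle is a standard route to query lower bounds (Svitkina and Fleischer, 2011). We also use doubling epochs (Jaksch et al., 2010) and the replacement of triggering probabilities by triggering indicators (Liu et al., 2023).

## 3 Problem Setup

In round $t=1,\dots,T$, the learner selects an action $S_t\in\mathcal S$. The environment draws a fresh outcome vector $X\in[0,1]^m$ from a fixed distribution with unknown mean $\mu$. It then draws a triggered set $\tau$ from a distribution determined by $(S_t,X)$, and the learner observes $X_i$ for $i\in\tau$. The expected reward is $r_{S_t}(\mu)\ge0$.

Let $p_i^S$ be the probability that $S$ triggers $i$, and let $\tilde S=\{i:p_i^S>0\}$. The learner knows $K\le m$ with $|\tilde S|\le K$ for all $S$. As in Zhou et al. (2025), we assume $\mathbb E[X_i\mid i\in\tau]=\mu_i$ and the first two conditions below.

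**Condition 1 (Monotonicity).** Each $r_S$ is nondecreasing on $[0,1]^m$.

**Condition 2 (1-Norm TPM Bounded Smoothness).** There is $B>0$ such that $|r_S(\mu)-r_S(y)|\le B\sum_ip_i^S|\mu_i-y_i|$ for all $S$ and all $y\in[0,1]^m$.

**Condition 3 (Uncorrelated Residuals).** For every action and all $i\ne j$,
$$\mathbb E\big[\mathbb 1\{i,j\in\tau\}(X_i-\mu_i)(X_j-\mu_j)\big]=0.$$

Condition 3 holds if the outcomes are independent and are revealed one at a time, with the next arm determined by earlier outcomes and independent randomness. In that case the later of two residuals has conditional mean zero. This covers semi-bandits with independent arms, cascading bandits and the independent cascade model.

**Oracle and regret.** Let $\mathrm{opt}_y=\sup_Sr_S(y)$. Given $y\in[0,1]^m$, the oracle returns $S$ with $r_S(y)\ge\alpha\,\mathrm{opt}_y$, where $\alpha\in(0,1]$. We assume that it always succeeds, and call it *exact* if $\alpha=1$. The regret is
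$$\mathrm{Reg}(T)=\alpha T\,\mathrm{opt}_\mu-\mathbb E\sum_{t=1}^Tr_{S_t}(\mu).$$

**Offline data.** For each arm $i$, the learner has $N_i$ independent samples in $[0,1]$, independent of the online process. Their mean is $\mu_i^{\rm off}$ and their average is $\hat\mu_i^{\rm off}$. The learner also has a claimed bias bound $V_i\ge0$.

**Definition 1 (Shifted arms).** The set of shifted arms is $W=\{i:|\mu_i^{\rm off}-\mu_i|>V_i\}$.

Let $\tau_*$ be the coverage level of Zhou et al. (2025), that is, the largest integer $n$ with $\sum_i(n-N_i)_+\le KT$. For an integer $s\ge0$, define
$$\epsilon=\max_iV_i+\sqrt{2/\tau_*},\qquad \bar s=\min\Big\{K,\ 1+s+\frac{K^2T\epsilon^2}{m}\Big\},\qquad \Gamma_s=\sqrt{m\bar sT}.$$
Up to constants,
$$\Gamma_s\asymp\min\big\{\sqrt{mKT},\ \sqrt{m(s+1)T}+KT\epsilon\big\}.$$

Throughout, $T\ge mK$, and $L$ is the smallest odd integer that is at least $40\ln(2mT)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides powers of $L$.

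## 4 The Audited CUCB Algorithm

Put $\delta=\sqrt{m/(KT)}$. Offline data is used only for arms in a set $G$. We take $G=\{i:N_i\ge\tau_*/2\}$ if $\epsilon\le\delta$, and $G=\varnothing$ otherwise. Set $\nu_i=\hat\mu_i^{\rm off}$ for $i\in G$ and $\nu_i=1$ for $i\notin G$.

The following quantities are updated after every round.

- $T_i$ and $\hat\mu_i$ are the number and the average of all online observations of arm $i$.
- $C_i=[\hat\mu_i-\sqrt{L/T_i},\,\hat\mu_i+\sqrt{L/T_i}]\cap[0,1]$, with $C_i=[0,1]$ if $T_i=0$.
- $\mathrm{UCB}_i=\max C_i$, and $z_i$ is the point of $C_i$ closest to $\nu_i$.
- An arm $i\in G$ is permanently *flagged* once $|z_i-\nu_i|>\delta$. The number of flagged arms is $F$.

The algorithm has a set $\mathcal K$ of scales. At scale $k$, it may give a bonus to any set of arms in $\mathcal I_k$. Here $\mathcal I_k=\{I\subseteq G:|I|\le k\}$ for $k<K$, and $\mathcal I_K=\{G\}$.

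---

**Algorithm 1: Audited CUCB**

Initialize $M_{k,i}=0$ and $D_k=0$ for all $k\in\mathcal K$ and $i\in G$. Repeat the following epoch, stopping after round $T$.

1. **Select.** For each $k\in\mathcal K$, set $H_k=\min\{k,\sqrt k+F+D_k\}$ and compute $\theta_k$ from the table below. For each $I\in\mathcal I_k$, call the oracle on the vector
$$\bar\mu_i^{k,I}=\begin{cases}\min\{\mathrm{UCB}_i,\ z_i+\theta_k/M_{k,i}\},&i\in I,\\ z_i,&i\notin I,\end{cases}$$
where $\theta_k/0=\infty$. Keep the pair $(k,I)$ and the returned action $S$ with the largest value $r_S(\bar\mu^{k,I})$.

2. **Run.** Fix the quota of arm $i$ as $\max\{L,M_{k,i}\}$ if $i\in I$, and as $\max\{L,T_i\}$ otherwise. Play $S$ until some arm reaches its quota within this run. Let $n_i$ be the number of observations of $i$ in the run, and let $A=\{i\in I:n_i\ge L\}$. Add $n_i$ to $M_{k,i}$ for each $i\in A$.

3. **Audit.** Draw $Z=\lceil1/U\rceil$, with $U$ uniform on $(0,1)$. A *pass* plays $S$ until every $i\in A$ has $Zn_i$ new observations. It records the average $\bar X_i$ of the first $Zn_i$ of them.
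   - Make one pass. Then let $A'=\{i\in A: i\text{ is unflagged and }Zn_i\le\delta^{-2}\}$.
   - Make $L$ pairs of passes. From each pair compute $\sum_{i\in A'}Zn_i(\bar X_i-\nu_i)(\bar X_i'-\nu_i)$.
   - Let $\hat{\mathcal E}$ be the median of these $L$ values, and set $D_k\leftarrow\max\{D_k,\hat{\mathcal E}\}$.

---

We use three tunings. Only the first depends on $s$.

| Tuning | $\mathcal K$ | $\theta_k$ |
|---|---|---|
| Informed | $\{K\}$ | $\sqrt{\bar sT/m}$ |
| Exhaustive | $K$ and all of $1,2,4,\dots$ below $K$ | $H_k\sqrt{T/(mk)}$ |
| Single-call, with $\rho\ge1$ | $\{K\}$ | $\rho^{-1}\sqrt{H_KT/m}$ |

The informed and single-call tunings make one oracle call per epoch and never evaluate $r_S$. The exhaustive tuning evaluates $r_S$ to compare its candidates. No tuning needs the triggering probabilities.

The index is allowed to underestimate an arm. Writing $b_i=\mu_i-\nu_i$, the shortfall of an arm that receives a bonus is at most $M_{k,i}b_i^2/(4\theta_k)$. The audits ensure that $H_k$ bounds the sum of these numerators, each capped at order $L$, up to logarithms. The random length $Z$ detects errors spread over many actions, and it multiplies the expected cost by only a logarithm. An audit of $k$ arms has noise of order $\sqrt k$. This is why it helps to give a bonus to only a few arms at a time.

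## 5 Theoretical Analysis

We state the upper bounds first and the lower bounds second. All proofs are in the appendix.

### 5.1 Regret Upper Bounds

**Theorem 1 (Regret of Audited CUCB).** *Suppose Conditions 1–3 hold and at most $s$ arms are shifted.*

1. *The informed tuning has $\mathrm{Reg}(T)=O(L^5B\,\Gamma_s)$ and makes $O(m\log T)$ oracle calls. This part does not need Condition 3.*
2. *The exhaustive tuning has $\mathrm{Reg}(T)=O(L^5B\,\Gamma_s)$ and makes $\tilde O((m+1)^{K+1})$ calls.*
3. *The single-call tuning makes $O(m\log T)$ calls and has*
$$\mathrm{Reg}(T)=O\Big(L^5B\Big(\rho\,\Gamma_s+\frac{K^{1/4}\sqrt{mT}}{\rho}\Big)\Big).$$

Up to logarithms, $BKT\epsilon$ is the bound $\gamma$ of Zhou et al. (2025), with their discrepancy $\omega_{\max}$ at its worst-case order $\max_iV_i$. So $s$ wrong bias bounds add only $\tilde O(B\sqrt{m(s+1)T})$ to that guarantee, and the regret in parts 1 and 2 never exceeds the online rate. For $K=1$ we have $\Gamma_s=\sqrt{mT}$ and nothing is gained. This agrees with the impossibility result of Cheung and Lyu (2024).

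For linear rewards, the exhaustive step maximizes the weight of an action plus its $k$ largest bonuses. This is tractable for some explicit action sets. For paths in a directed acyclic graph, one can use dynamic programming over the vertex and the number of bonuses used.

### 5.2 Lower Bounds

A *linear Bernoulli instance* has independent Bernoulli outcomes. Its actions are sets of at most $K$ arms, all of which are triggered, and the reward is the sum of their outcomes. Conditions 1–3 hold with $B=1$. In this subsection the oracle is exact, and $N_i=N$ and $V_i=V$ for all $i$.

**Theorem 2 (Minimax Lower Bound).** *Let $m\ge2K$ and $1\le s\le K$. Every learner, even one that knows $s$ and the action set, has regret $\Omega(\Gamma_s)$ on some linear Bernoulli instance with at most $s$ shifted arms.*

The exhaustive tuning is therefore minimax optimal, up to logarithms, for all $s\ge1$ at once.

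**Definition 2 ($Q$-call learner).** A $Q$-call learner knows $m,K,T,N,V$ and the offline data. It learns about the action set only through at most $Q\ge1$ oracle calls, and it must play feasible actions. Its other computation is unrestricted. Let $\mathcal R(s)$ be its worst-case regret over exact oracles and linear Bernoulli instances with at most $s$ shifted arms.

**Theorem 3 (Oracle Lower Bound).** *Let $m\ge3K$ and $\lambda=\lceil2\ln(100KQ)\rceil$. Suppose $160\lambda\le s\le K/16$ and $\sqrt{msT}\le\bar R\le T/4$. For all $N$ and $V$, every $Q$-call learner with $\mathcal R(s)\le\bar R$ has*
$$\mathcal R(0)=\Omega\Big(\frac{mT}{\bar R}\,\min\Big\{\frac s\lambda,\ \sqrt K\Big\}\Big).$$

Take $s\approx\lambda\sqrt K$ and $\bar R=\rho\sqrt{msT}$. The theorem then gives $\mathcal R(0)=\Omega(K^{1/4}\sqrt{mT}/(\rho\sqrt\lambda))$. For polynomial $Q$, this matches the trade-off in part 3 of Theorem 1 up to logarithms.

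**Corollary 1 (Price of Adaptation).** *Let $m\ge3K$, $V=0$ and $N\ge K^2T/m$. Put $\Pi=\max_{1\le s\le K}\mathcal R(s)/\sqrt{msT}$. The exhaustive tuning has $\Pi=\tilde O(1)$, and the single-call tuning with $\rho=K^{1/8}$ has $\Pi=\tilde O(K^{1/8})$. Every $Q$-call learner has*
$$\Pi=\Omega\big(K^{1/8}/\ln^{1/4}(2KQ)\big).$$

In particular, when $m$ and $T$ are polynomial in $K$, a polylogarithmic ratio requires $\exp(\tilde\Omega(\sqrt K))$ oracle calls.

In the hard instance, the oracle shows only actions that try very few new arms or very many. The former seldom contain a shifted arm, and the latter bury the shifts in noise. One action of intermediate size contains the improved arms. It is optimal, but the oracle returns it only to a query that already points toward those arms.

## 6 Conclusion

When a few bias bounds fail, the number of failures replaces the action size in the minimax regret. With independent outcomes, this number need not be known. Adapting to it through polynomially many oracle calls, however, costs a factor $\tilde\Theta(K^{1/8})$.

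Our bounds are gap-independent, and their logarithmic factors are not optimized. The oracle lower bound concerns black-box access, so it does not exclude fast algorithms for particular action sets. The number of calls needed for free adaptation lies between $\exp(\tilde\Omega(\sqrt K))$ and $\exp(\tilde O(K))$, and we leave its exact order open.

# Appendix

## A Technical Lemmas

**Lemma 1.** *Let $Y_1,Y_2,\ldots\in[0,1]$ be adapted, with conditional means $y_t$, and let $a>0$. Each of the following holds for all $n$ with probability at least $1-e^{-a}$:*
$$\sum_{t\le n}Y_t\le2\sum_{t\le n}y_t+a,\qquad\qquad\sum_{t\le n}y_t\le2\sum_{t\le n}Y_t+2a.$$

*Proof.* By convexity, the conditional means of $e^{Y_t}$ and $e^{-Y_t}$ are at most $e^{2y_t}$ and $e^{-y_t/2}$. Apply Ville's inequality to the two resulting supermartingales. ∎

**Lemma 2 (Capped precision sampling).** *Let $a_e\in\mathbb R_{\ge0}^m$ be predictable. Let $Z_e\ge1$ be adapted, with $\Pr(Z_e>z\mid\text{past})\ge\min\{1,1/z\}$ for all $z>0$. Say that $i$ is hit at step $e$ if $Z_ea_{e,i}>1$. Fix $h\ge1$. With probability at least $1-e^{-L/2}$, the following holds for every $n$. If*

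- *fewer than $h$ indices are hit during steps $1,\dots,n$, and*
- *$\sum_i\min\{1,Z_ea_{e,i}\}<h$ for every $e\le n$,*

*then $\sum_i\min\{1,\sum_{e\le n}a_{e,i}\}\le5Lh$.*

*Proof.* Put $x_{e,i}=\min\{1,a_{e,i}\}$ if $i$ was not hit before step $e$, and $x_{e,i}=0$ otherwise. Let $x_e=\sum_ix_{e,i}$, and let $f_e$ count the indices first hit at step $e$. Define $Y_e=1$ if $\sum_i\min\{1,Z_ea_{e,i}\}\ge h$, and $Y_e=\min\{1,f_e/(2h)\}$ otherwise. We claim that
$$\mathbb E[Y_e\mid\text{past}]\ge\min\{1,x_e/(4h)\}.$$

Assume $x_e>0$. Call $i$ heavy if $x_{e,i}>x_e/(2h)$, and light otherwise.

*Case 1: heavy indices carry at least half of $x_e$.* There are fewer than $2h$ of them, and each is first hit at step $e$ with probability at least $x_{e,i}$. So the conditional mean of $Y_e$ is at least $(x_e/2)/(2h)$.

*Case 2: light indices carry at least half of $x_e$.* If $Z_e>2h/x_e$, then $\min\{1,Z_ea_{e,i}\}\ge2hx_{e,i}/x_e$ for every light $i$, so $Y_e=1$. This event has probability at least $\min\{1,x_e/(2h)\}$.

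This proves the claim. Now apply the second inequality of Lemma 1 with $a=L/2$. Under the two hypotheses, $\sum_{e\le n}Y_e<1/2$, and $x_e<h$ for all $e\le n$. Hence $\sum_{e\le n}x_e\le4h(L+1)$. This bounds the contribution of the indices that are never hit. The others contribute less than $h$, and $4L+5\le5L$. ∎

**Lemma 3.** *Suppose $0\le a_e\le\max\{L,u_e\}$ and $u_e\ge\sum_{e'<e}a_{e'}$ for all $e$. Then*
$$\sum_ea_e\min\{1,2\sqrt{L/u_e}\}\le6\Big(L\sum_ea_e\Big)^{1/2}.$$

*Proof.* The partial sum $\sigma_e=\sum_{e'\le e}a_{e'}$ is at most $2\max\{L,u_e\}$. So the minimum is at most $2\sqrt{2L/\sigma_e}$. Finish with $\sum_ea_e/\sqrt{\sigma_e}\le2(\sum_ea_e)^{1/2}$. ∎

**Lemma 4 (Accuracy of an audit).** *Condition on the history through the first pass of an audit at scale $k$, and let the audit continue past round $T$ if necessary. Put $\mathcal E=\sum_{i\in A'}Zn_ib_i^2$. Under Condition 3, with probability at least $1-e^{-L/8}$,*
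$$|\hat{\mathcal E}-\mathcal E|\le\mathcal E/2+2\sqrt k.\tag{1}$$

*Proof.* We have $|A|\le k$, since $A\subseteq I\cap\tilde S$. Every pass ends almost surely, and the remaining passes are independent and identically distributed.

Within a pass, let $\chi_{t,i}$ indicate that $i$ has fewer than $Zn_i$ observations before round $t$. This indicator is predictable, and
$$Zn_i(\bar X_i-\mu_i)=\sum_t\chi_{t,i}\,\mathbb 1\{i\in\tau_t\}(X_i^{(t)}-\mu_i).$$
The right side is a martingale sum with second moment at most $\frac14\mathbb E\sum_t\chi_{t,i}p_i^S=Zn_i/4$. By Condition 3, the sums for different arms are orthogonal. So the variables $\xi_i=\sqrt{Zn_i}(\bar X_i-\mu_i)$ are centered and uncorrelated, with variances at most $1/4$.

Put $v_i=\sqrt{Zn_i}\,b_i$. A pair of passes yields $\langle v+\xi,v+\xi'\rangle$, where the inner product is over $A'$ and $\xi'$ is an independent copy of $\xi$. This has mean $\mathcal E$ and variance at most $\mathcal E/2+k/16$. By Chebyshev's inequality, it deviates by more than $\mathcal E/2+2\sqrt k$ with probability at most $1/4$. Hoeffding's inequality gives the bound for the median. ∎

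## B Proof of Theorem 1

Write $\Gamma=\Gamma_s$, and set $\rho=1$ for the first two tunings. A subscript $e$ refers to epoch $e$. Thus $S_e$ is its action, $\bar\mu_e$ its selected vector, and $n_{e,i}$ the count of arm $i$ in its run. Let $t_e$ be the length of that run. We draw $Z_e$ even if the horizon interrupts the run.

A completed run adds $\max\{L,x\}$ to some counter $x$ among the $T_i$ and $M_{k,i}$. So the number of epochs is at most
$$1+m(|\mathcal K|+1)(1+\log_2T)\le mL^2.\tag{2}$$
This gives the stated numbers of oracle calls.

### B.1 The Good Event

Let $J=\{i\in G:b_i^2>9L\delta^2\}$. For a scale $k$, set $a_{e,i}=n_{e,i}b_i^2/(9L)$ if epoch $e$ completes a run at scale $k$ and $i\in A_e\cap J$. Otherwise set $a_{e,i}=0$. These values are determined before $Z_e$ is drawn.

Let $\mathcal N$ be the event that the following all hold.

- **(a)** $|b_i|\le\sqrt L\,\epsilon$ for all $i\in G\setminus W$.
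- **(b)** $\mu_i\in C_i$ for all arms at all times.
- **(c)** For every arm and every interval of rounds, the number $n$ of observations and the sum $P$ of triggering probabilities satisfy $n\le2P+L/2$ and $P\le2n+L$.
- **(d)** Every completed audit satisfies (1).
- **(e)** The implication in Lemma 2 holds for every scale and every $h\in\{1,\dots,K\}$.

We use Hoeffding's inequality for (a), its martingale form for (b), and Lemmas 1, 4 and 2 for (c), (d) and (e). This gives
$$\Pr(\neg\mathcal N)\le2me^{-2L}+2mTe^{-2L}+2mTe^{-L/2}+Te^{-L/8}+K^2e^{-L/2}\le\frac1{mT}.$$
For the informed tuning we omit (d) and (e), which are not needed.

Sections B.2–B.4 work on $\mathcal N$. By (b), $z_i$ lies between $\nu_i$ and $\mu_i$, so
$$|b_i|=|z_i-\nu_i|+|z_i-\mu_i|,\qquad|z_i-\mu_i|\le\min\{|b_i|,\ 2\sqrt{L/T_i}\}.\tag{3}$$

### B.2 The Statistic $H_k$

**Lemma 5.** *At the start of every epoch, and for every $k\in\mathcal K$:*

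1. *$H_k\le3\sqrt k+23L\bar s$.*
2. *If $J'\subseteq J$ and $|J'|\le k$, then $\sum_{i\in J'}\min\{M_{k,i}b_i^2,9L\}\le90L^2H_k$.*

*Proof.* If $i\in A$ is unflagged after the first pass of an audit, then (3) gives
$$|b_i|\le\delta+2\sqrt{L/(Zn_i)}.\tag{4}$$

*Part 1.* By (a), the sum of $\min\{9L,b_i^2/\delta^2\}$ over any set of at most $K$ arms of $G$ is at most
$$\min\{9LK,\ 9Ls+LK\epsilon^2/\delta^2\}\le9L\bar s.$$
Each flagged arm contributes more than $1$ to such a sum, so $\min\{k,F\}\le9L\bar s$.

For $i\in A'$, inequality (4) and $Zn_i\le\delta^{-2}$ give $Zn_ib_i^2\le\min\{9L,b_i^2/\delta^2\}$. Hence $\mathcal E\le9L\bar s$, and (1) gives $D_k\le14L\bar s+2\sqrt k$. Adding these bounds proves part 1.

*Part 2.* The claim is immediate if $H_k=k$. Assume $H_k=\sqrt k+F+D_k<k$.

Consider an earlier audit at scale $k$, and an arm $i\in A_e\cap J$ that was unflagged after its first pass. Since $\delta<|b_i|/3$, inequality (4) gives $Z_en_{e,i}b_i^2<9L$. So $i$ was not hit at step $e$. Also $Z_en_{e,i}<\delta^{-2}$, so $i\in A'_e$.

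It follows that at most $F<H_k$ arms have been hit. By (1), every earlier epoch at scale $k$ satisfies
$$\sum_i\min\{1,Z_ea_{e,i}\}\le F+\frac{\mathcal E_e}{9L}\le F+\frac{2D_k+4\sqrt k}{9L}<H_k.$$
Apply (e) with $h=\lceil H_k\rceil\le2H_k$. For $i\in J$, the sum of $a_{e,i}$ over earlier epochs is $M_{k,i}b_i^2/(9L)$, and the claim follows. ∎

Part 1 and $H_k\le k$ give $H_k/\sqrt k\le3+\sqrt{23L\bar s}$. Therefore $m\theta_k\le\Xi$ at all times, where
$$\Xi=\begin{cases}\Gamma&\text{(informed)},\\8\sqrt L\,\Gamma&\text{(exhaustive)},\\5\sqrt L\,\Gamma+2K^{1/4}\sqrt{mT}/\rho&\text{(single-call)}.\end{cases}\tag{5}$$

### B.3 Underestimation

Put $o_{e,i}=(\bar\mu_{e,i}-\mu_i)_+$ and $g_e=\sum_ip_i^{S_e}o_{e,i}$. Let $S$ be any action, and let $y=\bar\mu^{k,I}$ be any candidate in epoch $e$. Apply Conditions 1 and 2 to the coordinatewise minimum of $\mu$ and $y$, and to the coordinatewise maximum of $\mu$ and $\bar\mu_e$. Together with the selection rule, this gives
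$$r_S(\mu)\le\mathrm{opt}_y+B\sum_{i\in\tilde S}(\mu_i-y_i)_+,\qquad\alpha\,\mathrm{opt}_y\le r_{S_e}(\bar\mu_e)\le r_{S_e}(\mu)+Bg_e.$$
Consequently,
$$\alpha\,\mathrm{opt}_\mu-r_{S_e}(\mu)\le B(u_e+g_e),\qquad u_e=\sup_S\min_{k,I}\sum_{i\in\tilde S}(\mu_i-\bar\mu_i^{k,I})_+.\tag{6}$$
Inequality (6) also holds outside $\mathcal N$, and always $u_e,g_e\le K$.

Fix $S$ and put $J'=\tilde S\cap W\cap J$. Let $k$ be the smallest scale with $k\ge\min\{s,K\}$. Take $I=J'$ if $k<K$, and $I=G$ otherwise. Since $\bar\mu_i^{k,I}\ge z_i$, the arms of $\tilde S$ contribute to (6) as follows.

- Arms outside $G$ contribute nothing, because $z_i=\mathrm{UCB}_i$.
- Arms in $G\setminus W$ contribute at most $K\sqrt L\,\epsilon$. If $G\ne\varnothing$, then $\epsilon\le\delta$ and hence $KT\epsilon\le\Gamma$.
- Arms in $(G\cap W)\setminus J$ contribute at most $3\sqrt L\,\delta\bar s\le3\sqrt L\,\Gamma/T$.
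- An arm $i\in J'$ contributes nothing if $M_{k,i}=0$. Otherwise, by (3) and $M_{k,i}\le T_i$, it contributes at most
$$\Big(\mu_i-z_i-\frac{\theta_k}{M_{k,i}}\Big)_+\le\frac{M_{k,i}(\mu_i-z_i)^2}{4\theta_k}\le\frac{\min\{M_{k,i}b_i^2,4L\}}{4\theta_k}.$$

The total over $J'$ is at most $L\bar s/\theta_k$. For the informed tuning this equals $L\Gamma/T$.

For the other tunings, Lemma 5 bounds the total by $O(L^2)\min\{\bar s,H_k\}/\theta_k$. The exhaustive tuning has $k\le2\bar s$, so $H_k/\theta_k=\sqrt{mk/T}\le\sqrt2\,\Gamma/T$. The single-call tuning has $\min\{\bar s,H_K\}/\theta_K\le\sqrt{\bar sH_K}/\theta_K=\rho\Gamma/T$. In every case,
$$u_e=O(L^2\rho\,\Gamma/T).\tag{7}$$

### B.4 Overestimation During Runs

We show that
$$\sum_e\sum_in_{e,i}o_{e,i}=O\big(L^2(\Gamma+\Xi)\big).\tag{8}$$

Counters below take their values at the start of the epoch. Every arm satisfies $o_{e,i}\le\min\{1,2\sqrt{L/T_i}\}$ and $n_{e,i}\le\max\{L,T_i\}$. By Lemma 3 and Cauchy–Schwarz, any $j$ arms together contribute at most $6\sqrt{Lj\min\{j,K\}T}$. Taking $j=m$ proves (8) when $\bar s=K$.

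Assume $\bar s<K$, so that $\epsilon<\delta$ and $KT\epsilon\le\Gamma$. The shifted arms contribute at most $6s\sqrt{LT}\le6\sqrt L\,\Gamma$. By the definition of $\tau_*$, at most $2KT/\tau_*$ arms lie outside $G$. They contribute at most $6\sqrt L\,KT\epsilon$.

For $i\in G\setminus W$, in an epoch that selects $(k,I)$,
$$o_{e,i}\le\sqrt L\,\epsilon+\mathbb 1\{i\in I\}\min\{1,\ 2\sqrt{L/T_i},\ \theta_k/M_{k,i}\}.$$
The first term contributes at most $\sqrt L\,KT\epsilon$. We split the second into two cases.

*Case 1: $n_{e,i}\ge L$.* Fix $(k,i)$. The first such run contributes at most $L$. In later ones $n_{e,i}\le M_{k,i}$, so $n_{e,i}/M_{k,i}\le\log_2(1+n_{e,i}/M_{k,i})$. These logarithms telescope to at most $\log_2T\le L$. Since $|\mathcal K|\le L$, the total over all $(k,i)$ is at most $L^2(m+\Xi)$.

*Case 2: $n_{e,i}<L$.* By (2), these counts sum to at most $mKL^3$. Lemma 3 and Cauchy–Schwarz bound their contribution by $6L^2m\sqrt K$.

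Since $T\ge mK$, we have $m\sqrt K\le\Gamma$. This proves (8).

### B.5 The Cost of Audits

Work on $\mathcal N$, and consider a pass of length $\ell\ge1$ in epoch $e$, possibly interrupted by the horizon. Some $i\in A_e$ is observed at most $Z_en_{e,i}$ times in it. By (c) and $n_{e,i}\ge L$,
$$\ell p_i^{S_e}\le3Z_en_{e,i},\qquad n_{e,i}\le4t_ep_i^{S_e}.$$
So $\ell\le12Z_et_e$. An epoch has at most $2L+1$ passes and at most $T$ rounds. Its length is therefore at most $25L\min\{Z_e,T\}\,t_e$.

The variable $Z_e$ is independent of $t_eg_e$, and $\mathbb E\min\{Z_e,T\}\le2+\ln T\le L$. By (6) and (7),
$$\mathrm{Reg}(T)\le O(BL^2\rho\,\Gamma)+25BL^2\,\mathbb E\sum_et_eg_e+2BKT\Pr(\neg\mathcal N).$$
Whether a round belongs to a run is known before that round. The tower rule therefore gives $\mathbb E\sum_et_eg_e=\mathbb E\sum_{e,i}n_{e,i}o_{e,i}$. The last sum satisfies (8) on $\mathcal N$ and is always at most $KT$. Hence
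$$\mathrm{Reg}(T)=O\big(BL^4(\rho\,\Gamma+\Xi)\big).$$
Substituting (5) proves all three parts. ∎

## C Proof of Theorem 2

We apply the argument of Auer et al. (2002) in parallel blocks. For $k\in\{s,K\}$, form $k$ blocks of $h=\lfloor m/k\rfloor\ge2$ arms. An action takes one arm from each block. Independently in each block, a uniformly chosen *planted* arm has online mean $1/2+\eta$. All other arms have offline and online mean $1/2$. We use two families.

- In the first, $k=s$ and $\eta=\frac18\sqrt{h/T}$. Planted arms have offline mean $1/2$, so at most $s$ arms are shifted.
- In the second, $k=K$ and $\eta=\min\{\frac18\sqrt{h/T},\epsilon/12\}$. Planted arms have offline mean $1/2+(\eta-V)_+$, so no arm is shifted.

For $|x|\le1/4$, the Bernoulli divergence satisfies $\mathrm{kl}(\frac12,\frac12+x)\le4x^2$. In the second family, the offline samples of a planted arm thus contribute divergence at most $4N(\eta-V)_+^2\le1/18$, because $\tau_*\ge N$. In the first family they contribute none.

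Fix a block and the planted arms of the other blocks. Let $\mathbb E_j$ refer to planting arm $j$ in this block, and $\mathbb E_0$ to planting none. Let $n_j$ count the plays of arm $j$. By the chain rule and Pinsker's inequality,
$$\mathbb E_jn_j\le\mathbb E_0n_j+T\sqrt{(4\eta^2\,\mathbb E_0n_j+1/18)/2}.$$
Averaging over $j$ and using concavity gives at most $T/h+T/4\le3T/4$. Each block therefore has average regret at least $\eta T/4$.

The two families give $\Omega(\sqrt{msT})$ and $\Omega(\min\{\sqrt{mKT},KT\epsilon\})$. The larger of these is $\Omega(\Gamma_s)$. ∎

## D Proof of Theorem 3

### Step 1. The Unshifted Instance

Put $d=16\lfloor(K-1)/16\rfloor$ and $\eta=128\bar R/(sT)$. The hypotheses imply
$$K/2\le d<K,\qquad1600\le s\le d/8,\qquad\eta\le1/4,\qquad s\eta/32\le1.$$
The arms are as follows.

- One arm $o$ has mean $s\eta/32$.
- Default arms $(0,j)$, for $j\in[d]$, have mean $1/2+\eta/4$.
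- There are $\lfloor m/(3K)\rfloor\ge m/(6K)$ groups. Group $g$ has arms $(g,j,+)$ and $(g,j,-)$ for $j\in[d]$, all of mean $1/2$.

This uses at most $m$ arms. The baseline action consists of $o$ and all default arms. For $A\subseteq[d]$ and a sign vector $\sigma$, let
$$S(g,A,\sigma)=\{(g,j,\sigma_j):j\in A\}\cup\{(0,j):j\notin A\}.$$
Call this action *narrow* if $|A|=\lambda$ and *wide* if $|A|=d/16$. The *visible* actions are the baseline and all narrow and wide actions.

The unshifted instance has exactly the visible actions, and its oracle breaks ties by a fixed rule. The baseline is optimal, and $S(g,A,\sigma)$ has gap $s\eta/32+|A|\eta/4$. In this instance and in all instances below, the offline data is drawn from the means just listed.

### Step 2. The Shifted Instances

Fix a group $g$. Draw $I\subseteq[d]$ by including each coordinate independently with probability $\pi=s/(4d)$. Draw independent uniform signs $\zeta_j$. For $j\in I$, change the online mean of $(g,j,\pm)$ to $1/2\pm\zeta_j\eta$.

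Add the *hidden* action $S(g,I,\zeta)$. A query *exposes* it if its value under the query strictly exceeds that of every visible action. The oracle returns the hidden action to an exposing query, and otherwise answers as before. This oracle is exact.

Call $I$ *typical* if $s/8\le|I|\le s/2$. By Chebyshev's inequality, $I$ is atypical with probability at most $16/s\le0.01$. For typical $I$, at most $s$ arms are shifted, and the hidden action beats the baseline by
$$\tfrac34|I|\eta-s\eta/32\ge s\eta/16.\tag{9}$$
It beats every action of another group by at least as much.

Set $a=1/200$ and define two budgets:
$$n_1=\Big\lfloor\frac a{\eta^2}\min\Big\{\frac1\lambda,\frac{\sqrt K}s\Big\}\Big\rfloor,\qquad n_2=\Big\lfloor\frac{aK}{\eta^2s\lambda}\Big\rfloor.$$
Since $\eta^{-2}\le sT/(128^2m)$, we have $n_1+n_2\le T/2$.

Let $E_g$ be the event that the learner plays only visible actions, with at most $n_1$ wide plays and $n_2$ narrow plays in group $g$. We will show that $E_g$ has probability at most $1/2$ in the unshifted instance.

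### Step 3. Wide Actions Reveal Little

Record each outcome $x$ of an arm $(g,j,-)$ as $1-x$. A play then yields, at each $j\in A$, a bit of mean $1/2+\zeta_j\eta\,\mathbb 1\{j\in I\}$, whatever $\sigma_j$ is. We may therefore draw an $n_1\times d$ table of bits in advance, and let successive wide plays in group $g$ read from successive rows.

Consider three experiments. Each uses the oracle of the unshifted instance, and each stops if the learner is about to violate $E_g$.

- Under $\mathsf P_0$, the table and the narrow plays use fair bits. This is the unshifted instance.
- Under $\mathsf P_1$, we draw $(I,\zeta)$ and use shifted bits in the table. Narrow plays still receive fair bits.
- Under $\mathsf P_2$, we draw $(I,\zeta)$ and use shifted bits for both.

Let $\Lambda_j$ be the likelihood ratio of column $j$ given $j\in I$, averaged over $\zeta_j$, against fair bits. Then
$$\mathbb E_0\Lambda_j^2=\tfrac12\big[(1+4\eta^2)^{n_1}+(1-4\eta^2)^{n_1}\big]\le\cosh(4n_1\eta^2)\le1+16n_1^2\eta^4.$$
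The columns are independent. So the $\chi^2$ divergence of the table's law under $\mathsf P_1$ from its law under $\mathsf P_0$ is at most
$$(1+16\pi^2n_1^2\eta^4)^d-1\le e^{2a^2}-1\le4a^2.$$
Given the table, the interaction has the same law in both experiments. Hence
$$\mathsf P_1(E_g)\ge\mathsf P_0(E_g)-a.\tag{10}$$

Call the table *flat* if $\Lambda_j\le2$ for every $j$. Let $\Sigma_j$ be the number of ones minus the number of zeros in column $j$, so that $\Lambda_j\le e^{2\eta|\Sigma_j|}$. Given $(I,\zeta)$, we have $2\eta|\mathbb E\Sigma_j|\le4a$. Thus $\Lambda_j>2$ requires $|\Sigma_j-\mathbb E\Sigma_j|>1/(4\eta)$. By Hoeffding's inequality,
$$\mathsf P_1(\text{not flat})\le2d\,e^{-\lambda/(32a)}\le0.01.\tag{11}$$

Under $\mathsf P_1$, the interaction is independent of $(I,\zeta)$ given the table. So, given a flat table and the interaction, the events $\{j\in I\}$ are independent, with probabilities
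$$\frac{\pi\Lambda_j}{1-\pi+\pi\Lambda_j}\le2\pi.\tag{12}$$

### Step 4. The Oracle Reveals Little

Fix a query $y$ and put $w_j=\max\{y_{(g,j,+)},y_{(g,j,-)}\}-y_{(0,j)}$. Relabel the coordinates so that $w_1\ge\dots\ge w_d$. Measure values relative to the total weight of the default arms. The best narrow and wide actions of group $g$ have values $\sum_{j\le\lambda}w_j$ and $\sum_{j\le d/16}w_j$. The hidden action has value at most $\sum_{j\in I}w_j$.

For typical $I$, define
$$q=\frac{|I|-\lambda}{d/16-\lambda}\in[4\pi,1],\qquad x=(1-q)\mathbb 1_{[\lambda]}+q\,\mathbb 1_{[d/16]}.$$
The coordinates of $x$ sum to $|I|$. Suppose that $|I\cap[\ell]|\le\sum_{j\le\ell}x_j$ for every $\ell$. Summation by parts then gives $\sum_{j\in I}w_j\le\langle x,w\rangle$. The right side is a convex combination of two visible values, so the query does not expose the hidden action.

The prefix inequality is automatic for $\ell\le\lambda$ and for $\ell\ge d/16$. Exposure therefore requires some $\ell$ in between with
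$$|I\cap[\ell]|>\lambda+q(\ell-\lambda)\ge4\pi\ell+\lambda/2,$$
where we used $4\pi\le1/2$.

Condition on a flat table and on the interaction under $\mathsf P_1$. This fixes all the queries. By (12) and the first inequality of Lemma 1, the probability that $|I\cap[\ell]|>4\pi\ell+\lambda/2$ for some $\ell$ is at most $e^{-\lambda/2}$ for each query. Hence
$$\mathsf P_1(\text{flat, typical, some query exposes})\le Qe^{-\lambda/2}\le0.01.\tag{13}$$

### Step 5. Narrow Actions Reveal Little

The table and $(I,\zeta)$ have the same joint law under $\mathsf P_1$ and $\mathsf P_2$. Condition on a flat table. Narrow plays in group $g$ read at most $\lambda n_2$ bits. By (12), the expected number read at coordinates of $I$ under $\mathsf P_1$ is at most $2\pi\lambda n_2$.

By the chain rule, the conditional joint laws of $(I,\zeta)$ and the interaction satisfy
$$\mathrm{KL}(\mathsf P_1\,\|\,\mathsf P_2)\le4\eta^2\cdot2\pi\lambda n_2\le2aK/d\le4a.$$
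By Pinsker's inequality, their total variation distance is at most $\sqrt{2a}=0.1$.

Let $E'$ be the event that $E_g$ holds, the table is flat, $I$ is typical, and no query exposes the hidden action. Combining the last bound with (10), (11), (13) and the bound on atypical $I$ gives
$$\mathsf P_2(E')\ge\mathsf P_0(E_g)-0.135.$$

### Step 6. Summary

Couple $\mathsf P_2$ with the interaction on the shifted instance. On $E'$ the two coincide, because the two oracles give the same answers. At least $T/2$ rounds are then spent outside group $g$. By (9), those rounds cost at least $Ts\eta/32=4\bar R$.

Every typical instance has regret at most $\bar R$, and all gaps are nonnegative. So $\mathsf P_2(E')\le1/4$, and hence $\mathsf P_0(E_g)\le1/2$.

In the unshifted instance only visible actions are feasible, so $E_g$ fails only when a budget is exceeded. The regret spent in group $g$ is then at least
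$$\min\Big\{(n_1+1)\frac{d\eta}{64},\ (n_2+1)\frac{s\eta}{32}\Big\}\ge\frac{aK}{128\,\eta}\min\Big\{\frac1\lambda,\frac{\sqrt K}s\Big\}.$$
Sum over the at least $m/(6K)$ groups and substitute $\eta=128\bar R/(sT)$. This gives
$$\mathcal R(0)=\Omega\Big(\frac{mT}{\bar R}\min\Big\{\frac s\lambda,\sqrt K\Big\}\Big).\qquad∎$$

## E Proof of Corollary 1

Since $V=0$ and $\tau_*\ge N\ge K^2T/m$, we have $\bar s\le s+3$. So $\Gamma_s\le2\sqrt{msT}$ for $s\ge1$, and the upper bounds follow from Theorem 1.

Theorem 2 gives $\Pi=\Omega(1)$. This proves the lower bound when $\lambda>\sqrt K/32$. It also shows that it suffices to bound $\Pi'=\max\{1,\Pi\}$ from below.

Assume $\lambda\le\sqrt K/32$. Take $s=\lambda\lceil\sqrt K\rceil$, so that $160\lambda\le s\le K/16$, and put $\bar R=\Pi'\sqrt{msT}$.

*Case 1: $\bar R>T/4$.* Since $T\ge mK$, we have $\Pi'\ge\frac14\sqrt{K/s}$.

*Case 2: $\bar R\le T/4$.* Theorem 3 applies, and $\mathcal R(0)\le\mathcal R(1)\le\Pi'\sqrt{mT}$. Therefore
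$$\Pi'^2\,mT\sqrt s\ \ge\ \mathcal R(0)\,\bar R\ =\ \Omega(mT\sqrt K).$$

In both cases $\Pi'=\Omega((K/s)^{1/4})=\Omega(K^{1/8}/\lambda^{1/4})$. Since $\lambda=O(\ln(2KQ))$, the result follows. ∎
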